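# A Steady Touch for Heavily Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods can solve a problem with $m$ convex constraints while checking only a few of them per iteration, but their guarantees concern the final answer. When every iterate is put to use, as in online learning, existing worst-case guarantees require checking all $m$ constraints in each of $T$ rounds. We ask how many checks it takes to keep the iterates themselves nearly feasible, and determine the answer up to logarithmic factors. Regret $O(\sqrt T)$, with cumulative violation $O(\sqrt T)$ of every constraint, takes $\tilde\Theta(T+mT^{1/3})$ checks. More generally, ensuring that no constraint exceeds $v$ in more than a $\phi$ fraction of the rounds takes $\tilde\Theta((m+v^{-2})\min\{m,v^{-2},1/\phi\})$ checks. This gives tight rates for every $\ell^p$ measure of violation, with a transition at $p=2$. We also obtain tight rates for strongly convex losses.

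## 1 Introduction

A model that is trained while it is deployed must respect its constraints throughout training. If a ranking function should be monotonic, or a classifier should label some canonical examples correctly, then it is not enough for the last model to comply. Such requirements can produce a very large number $m$ of constraints, and evaluating them all after each update may cost far more than the update.

When only the final answer matters, most evaluations can be skipped. The LightTouch algorithm of Cotter et al. (2016) samples constraints from a learned distribution, and reaches accuracy $\epsilon$ after $\tilde O(1/\epsilon^2+m/\epsilon^{3/2})$ constraint checks. For the closely related problem of minimizing a maximum of $m$ functions, Carmon et al. (2021) and Asi et al. (2021) later showed that the complexity is $\tilde\Theta(1/\epsilon^2+m/\epsilon^{2/3})$. Their upper bounds use accelerated proximal methods, which need a fixed objective. Other sampling schemes depend on regularity under the sampling distribution (Nedić, 2011), need many nearly active functions (Gladin et al., 2026), or are supported by experiments (Müller et al., 2026).

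Violations along the trajectory are the subject of online learning with long-term constraints (Mahdavi et al., 2012). There are algorithms that control the squared violation (Yuan and Lamperski, 2018), the cumulative violation (Sinha and Vaze, 2024), and the violation of each iterate (Hutchinson and Alizadeh, 2025). These evaluate every constraint in every round, usually by replacing the constraints with their maximum, and so make $mT$ checks.

This leaves a question that, to our knowledge, has not been studied: *how many constraint checks does a no-regret learner need to keep its own iterates nearly feasible?*

We show that regret $O(\sqrt T)$, together with cumulative violation $O(\sqrt T)$ of each constraint, takes $\tilde\Theta(T+mT^{1/3})$ checks. With $\epsilon=1/\sqrt T$, this is the optimal offline rate. That rate is therefore attainable against adversarial losses, and without acceleration. On the other hand, the same violation bound for the *maximum* of the constraints requires $\Omega(mT)$ checks, so the usual reduction to one constraint discards the entire saving.

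The difficulty is that an adversary can steer the iterate into regions where nothing has been checked. Our algorithm, SteadyTouch, treats each scale of violation separately. It makes only $\tilde O(1/v^2)$ moves of size $v$, so it can afford to check everything after a large move. A small violation matters only if it persists, and a persistent one is caught by an occasional check at a random time. Section 3 presents this algorithm and a variant for strongly convex losses, Section 4 gives matching lower bounds, and Section 5 derives the resulting rates.

## 2 Heavily Constrained Online Learning

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with diameter at most $1$ and an inexpensive Euclidean projection $\Pi$. The constraints $g_1,\dots,g_m:\mathcal W\to\mathbb R$ are convex and $1$-Lipschitz. We assume that $\mathcal F=\{w\in\mathcal W: g_i(w)\le0\ \forall i\}$ is nonempty, so $g_i\le1$ on $\mathcal W$. A *check* of constraint $i$ at $w\in\mathcal W$ returns $g_i(w)$ and a subgradient of norm at most $1$. Other diameters and Lipschitz constants are handled by rescaling.

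In round $t=1,\dots,T$, the learner makes any checks it wishes and plays $w^{(t)}\in\mathcal W$. It then receives a subgradient $\nabla^{(t)}$ of a convex loss $f_t$ at $w^{(t)}$, with $\|\nabla^{(t)}\|\le1$. The loss may depend on everything that has happened so far. The regret is
$$R=\sup_{w^*\in\mathcal F}\sum_{t=1}^T\big(f_t(w^{(t)})-f_t(w^*)\big).$$

We describe violations by their size and frequency. For $v\in(0,1]$ and $\phi\in[0,1]$, a run *meets the tolerance* $(v,\phi)$ if
$$\#\{t: g_i(w^{(t)})>v\}\le\phi T\qquad\text{for every } i .$$
Tolerances at several scales control the usual measures,
$$V_p=\max_i\Big(\frac1T\sum_{t=1}^T[g_i(w^{(t)})]_+^p\Big)^{1/p},\qquad 1\le p\le\infty ,$$
where $[x]_+=\max\{0,x\}$ and $V_\infty$ is the largest violation. Our bounds are expressed through
$$\mathcal C(K,\phi)=(m+K)\min\{m,\;K,\;1/\phi\},$$
with $1/0=\infty$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$ and $T$.

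**Table 1: Notation used by the algorithms.**

| Symbol | Description |
|---|---|
| $(v_j,\phi_j)$, $j=1,\dots,J$ | Tolerances to be met |
| $a_j,\ \theta_j,\ q_j,\ k_j$ | Anchor, threshold, weights and sample size of guard $j$ |
| $K_j$ | Bound on the number of moves at scale $v_j$, up to the factor $S$ |
| $\delta\in(0,1)$ | Failure probability |
| $\Lambda$ | $\ln(4mST/\delta)$ |
| $C$ | Total number of checks |

## 3 A Steady Touch

We first describe a device that enforces one tolerance, provided that the iterate does not move too often. We then show how to limit movement for convex (Section 3.2) and strongly convex (Section 3.3) losses.

### 3.1 Guards: Inspections and Audits

Each tolerance is assigned a *guard*. Guard $j$ holds an anchor $a_j\in\mathcal W$, a threshold $\theta_j$, weights $q_j\in\mathbb R^m$ that are initially all $1$, and a flag saying whether it is *pending*. Given $K_j\in[1,T]$ and $S\ge J$, put
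$$\Lambda=\ln(4mST/\delta),\qquad k_j=\lceil 8\Lambda/\phi_j\rceil .$$
The guard is *light* if $k_j<\min\{m,K_j\}$, and *full* otherwise. It has two operations.

**Inspection.** A full guard checks every constraint at $a_j$. A light guard checks $k_j$ constraints at $a_j$, drawn independently with probabilities proportional to $q_j$. If a checked constraint has $g_i(a_j)>\theta_j$, then the inspection *fails*, returns that constraint's subgradient, and leaves the guard pending. Otherwise it *passes*, and leaves the guard not pending.

**Audit** (light guards only). Check every constraint at $a_j$, double $q_{j,i}$ for each $i$ with $g_i(a_j)>\theta_j$, and make the guard pending.

The doubling rule is due to Clarkson (1995), and reusing one pass over the constraints throughout a small ball is an idea of Carmon et al. (2021). Here the audits occur at random *times*, so that the weight of a constraint records how long it has been violated.

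**Lemma 1.** *Suppose that an algorithm makes all its checks through $J$ guards, and that:*

1. *At each play, the latest inspection of every guard has passed. Since that inspection, its anchor and weights have not changed, and its threshold has not decreased.*
2. *After each play, before any anchor or threshold changes, each light guard is audited with probability $k_j/T$, using a fresh coin. There are no other audits.*
3. *On every run, the numbers $I_j$ of inspections and $n_j$ of audits satisfy $\sum_j[I_j-n_j]_+/K_j\le S$.*

*Then, with probability at least $1-\delta$, for all $i$ and $j$ we have $g_i(a_j)>\theta_j$ at no more than $\phi_jT$ plays, and*
$$C\le45\,S\Lambda\,\max_j\mathcal C(K_j,\phi_j).\tag{1}$$

*Proof.* In Appendix A.

### 3.2 SteadyTouch: Limiting Movement

Every change of anchor calls for a new inspection. Online gradient descent (Zinkevich, 2003) can be dragged a total distance of order $\sqrt T$, which would mean about $\sqrt T/v$ changes at scale $v$. We need $\tilde O(1/v^2)$.

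Algorithm 1 achieves this by letting each anchor pull back on the iterate. When the two separate, both are replaced by a weighted average, much as in the Lookahead optimizer (Zhang et al., 2019). This lowers a weighted sum of their squared distances to *every* point, by a known amount $\Delta$. The step taken after a failed inspection, in the style of Polyak (1969), does the same for every feasible point; the latter gain is also used by Garber and Kretzu (2022) and Zhang (2026). We spend these gains on shrinking the step size, which plays a role similar to the exponential potential of Sinha and Vaze (2024).

**Algorithm 1 (SteadyTouch).**

1. Set $w=a_1=\dots=a_J$ to any point of $\mathcal W$, set $\theta_j=v_j/2$ and $\eta=\sqrt{3/T}$, and make every guard pending.
2. For $t=1,\dots,T$:
   - While some guard $j$ is pending or has $\|w-a_j\|>\theta_j$:
     - Let $\Delta=\|w-a_j\|^2/(J+1)$.
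     - Replace both $w$ and $a_j$ by $(Jw+a_j)/(J+1)$.
     - Inspect guard $j$. If it fails and returns $\xi$, set $w\leftarrow\Pi(w-\theta_j\xi)$ and $\Delta\leftarrow\Delta+\theta_j^2$.
     - Set $\eta\leftarrow(1-\Delta/3)\,\eta$.
   - Play $w^{(t)}=w$, receive $\nabla^{(t)}$, and set $w\leftarrow\Pi(w-\eta\nabla^{(t)})$.
   - Audit each light guard $j$ with probability $k_j/T$.

**Theorem 1.** *Suppose that $K_j:=1/v_j^2\le T$ for all $j$, and take $S=49J\ln(10\sqrt T)$. Then Algorithm 1 has $R\le\sqrt{3T}$ on every run. With probability at least $1-\delta$, it meets all $J$ tolerances and satisfies (1).*

*Proof.* In Appendix B.

The regret bound has no dependence on $m$, and is within a factor of $\sqrt3$ of the standard bound for gradient descent with exact projections onto $\mathcal F$. The theorem needs no strictly feasible point, penalty parameter, or lower bound on the constraint gradients at the boundary.

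### 3.3 FirmTouch: Strongly Convex Losses

Now suppose that each $f_t$ is $\lambda$-strongly convex, and that we know a point $w_0\in\mathcal W$ with $g_i(w_0)\le-\sigma$ for all $i$. We take $\lambda,\sigma\in(0,1]$.

With step sizes of order $1/(\lambda t)$ (Hazan et al., 2007), the loss steps have logarithmic total length, so only the constraint steps need to be limited. Algorithm 2 spends the gain from these steps on moving its plays toward $w_0$. This creates slack, as in the constraint tightening of Mahdavi et al. (2012), and the slack allows the thresholds to rise.

**Algorithm 2 (FirmTouch).** The thresholds are $\theta_j=(v_j+\sigma\alpha)/2$, for the current value of $\alpha$.

1. Set $w=a_1=\dots=a_J=w_0$.
2. For $t=1,\dots,T$:
   - If $t\in\{1,2,4,\dots\}$, set $\alpha=0$ and make every guard pending.
   - While some guard $j$ is pending or has $\|w-a_j\|>\theta_j$:
     - Set $a_j\leftarrow w$ and inspect guard $j$.
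     - If it fails and returns $\xi$, set $w\leftarrow\Pi(w-\theta_j\xi)$, and then $\alpha\leftarrow\alpha+\lambda\theta_j^2/4$.
   - Play $w^{(t)}=(1-\beta)w+\beta w_0$, where $\beta=\min\{1,\alpha\}$.
   - Receive $\nabla^{(t)}$, and set $w\leftarrow\Pi\big(w-\nabla^{(t)}/(\lambda(t+1))\big)$.
   - Audit each light guard $j$ with probability $k_j/T$.

**Theorem 2.** *Suppose that $K_j:=1/(\lambda\sigma v_j)\le T$ for all $j$, and take $S=81J(1+\log_2T)\ln(3T)$. Then Algorithm 2 has $R\le(1+\ln(T+1))/(2\lambda)$ on every run. With probability at least $1-\delta$, it meets all $J$ tolerances and satisfies (1).*

*Proof.* In Appendix C.

The bound has the same form as before, with $K_j$ reduced from order $1/v_j^2$ to order $1/v_j$.

## 4 Lower Bounds

An adversary can lead the learner in a sequence of fresh directions, each of which may or may not be blocked by one randomly chosen constraint. Declining to follow incurs regret, following blindly incurs violation, and finding out requires checking many constraints.

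Hiding pieces of a function among many components follows Carmon et al. (2021). Phases that each reveal a direction in a separate block of coordinates are also used by Aggarwal (2026), for linear optimization oracles.

**Theorem 3.** *There is a universal $c\in(0,1/16]$ such that the following holds. Let $\lambda\in[0,1]$ and $K=\min\{1/v^2,1/(\lambda v)\}$, and suppose that $1/c\le K\le T$ and $\phi\le c$. Suppose that, on every instance with $\lambda$-strongly convex losses, a randomized learner has probability at least $2/3$ of achieving $R\le vT/16$ and meeting $(v,\phi)$ using at most $C$ checks. Then*
$$C\ge c\,\mathcal C(K,\phi).$$

*Proof.* In Appendix D.

Up to logarithmic factors, this matches Theorem 1 when $\lambda=0$. It matches Theorem 2 when $v\le\lambda$ and $\sigma\le1/9$ is a constant.

The hard instances are well conditioned. The domain is a box of dimension $O(K\ln(mK))$. The losses are chosen in advance, and are linear when $\lambda=0$. A strictly feasible point with $\sigma=1/9$ is known, and the constraints satisfy the boundary gradient condition of Cotter et al. (2016) with $\rho=1/3$.

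## 5 Theoretical Comparison

Applying these theorems across scales gives the complexity of every $V_p$.

**Corollary 1.** *Let $1\le p\le\infty$ and let $\epsilon$ be sufficiently small. The worst-case number of checks needed to achieve $R\le\epsilon T$ and $V_p\le\epsilon$ with probability $2/3$ is as follows.*

*(a) For convex losses and $T\ge4/\epsilon^2$:*
$$\tilde\Theta\left(\frac{m^{[1-2/p]_+}}{\epsilon^2}+\frac{m}{\epsilon^{2p/(p+2)}}\right).$$

*(b) In the setting of Section 3.3, for constants $\lambda$ and $\sigma\le1/9$, and $\lambda\sigma\epsilon T\ge2+\ln(T+1)$:*
$$\tilde\Theta\left(\frac{m^{1-1/p}}{\epsilon}+\frac{m}{\epsilon^{p/(p+1)}}\right).$$

*In case (a), requiring $\frac1T\sum_t\max_i[g_i(w^{(t)})]_+\le\epsilon$ in place of $V_p\le\epsilon$ gives $\tilde\Theta(m/\epsilon^2)$. None of the lower bounds loses a logarithmic factor.*

*Proof.* In Appendix E.

Taking $\epsilon=2/\sqrt T$ in (a) gives $T+mT^{1/3}$ for $p=1$, $T+m\sqrt T$ for $p=2$, and $mT$ for $p=\infty$. For $p\le2$, polylogarithmically many checks per round suffice on average once $T\ge m^2$. For $p>2$, an average of $\Omega(m^{1-2/p})$ is necessary however large $T$ is.

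**Table 2: Checks needed for accuracy $\epsilon$.** Logarithmic factors and conditioning constants are omitted. The online methods run for the shortest horizon that gives this accuracy.

| Method | Objective | Guarantee | Checks |
|---|---|---|---|
| LightTouch (Cotter et al.) | fixed | final answer | $\epsilon^{-2}+m\epsilon^{-3/2}$ |
| Asi et al. | fixed, $\max_i g_i$ | final answer | $\epsilon^{-2}+m\epsilon^{-2/3}$ |
| Sinha and Vaze | adversarial | $V_1$ | $m\epsilon^{-2}$ |
| Hutchinson and Alizadeh | adversarial | $V_\infty$ | $m\epsilon^{-2}$ |
| **SteadyTouch** | adversarial | $V_1$ | $\epsilon^{-2}+m\epsilon^{-2/3}$ |
| **SteadyTouch** | adversarial | $V_2$ | $\epsilon^{-2}+m\epsilon^{-1}$ |
| MidTouch (Cotter et al.) | fixed, strongly convex | final squared distance | $\epsilon^{-1}+m^{3/2}\epsilon^{-3/4}+m^2\epsilon^{-2/3}+m^3\epsilon^{-1/2}$ |
| **FirmTouch** | adversarial, strongly convex | $V_1$ | $\epsilon^{-1}+m\epsilon^{-1/2}$ |

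The analysis of LightTouch does involve the trajectory, since it bounds the sum of the average regret and a multiple of $V_1$. With changing losses, however, the regret can be very negative, so this sum no longer controls $V_1$.

Our results also apply to a fixed objective $f$ with stochastic subgradients, by using the losses $\langle\nabla^{(t)},\cdot\rangle$. By convexity, the average iterate $\bar w$ of Algorithm 1 satisfies $\mathbb E f(\bar w)-\min_{\mathcal F}f\le\sqrt{3/T}$ and $\max_ig_i(\bar w)\le V_1$.

## 6 Practical Considerations

**Arithmetic cost.** LightTouch performs $O(m)$ arithmetic operations in every iteration to update its distribution. A guard's weights change only during an audit, which already costs $m$ checks. Rebuilding an alias table at that point allows constant-time sampling. The remaining work is $O(Jd)$ operations and at most one projection onto $\mathcal W$ for each round and each inspection.

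**Exact satisfaction.** Suppose that $w_0$ is known and $v\le\sigma$. In Algorithm 1 we may play $(1-v/\sigma)w+(v/\sigma)w_0$, and treat the subgradient received as a linear loss. This adds at most $vT/\sigma$ to the regret, and constraint $i$ holds exactly whenever $g_i(w)\le v$. With $v=1/\sqrt T$ and $\phi=0.01$, each constraint holds exactly in 99% of the rounds, using $\tilde O(m+T)$ checks in total.

## 7 Conclusions

We have determined, up to logarithmic factors, how many constraint checks an online learner needs. Controlling each constraint's cumulative violation is as cheap as offline optimization, while controlling the worst constraint in each round is as expensive as checking everything.

Our lower bounds use piecewise linear constraints in growing dimension, and better rates may hold for smooth constraints or in low dimension. We have not determined the exact logarithmic factors or the optimal dependence on $\sigma$, and we have not evaluated the algorithms experimentally.

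## A Analysis of the Guards

**Proof of Lemma 1.** At any moment, let $B_j=\{i:g_i(a_j)>\theta_j\}$. For a full guard, condition 1 makes $B_j$ empty at every play. For the light guards, we exclude three kinds of bad event.

*Misleading inspections.* Suppose that $B_j$ carries more than a $\phi_j/8$ fraction of the weight $q_j$ when an inspection begins. Conditional on the past, the inspection passes with probability at most $(1-\phi_j/8)^{k_j}\le e^{-\Lambda}$. By condition 3, there are at most $ST+JT\le2ST$ inspections in all. Hence, except with probability $2STe^{-\Lambda}$, no such inspection passes. By condition 1, $B_j$ then carries at most a $\phi_j/8$ fraction of the weight at every play.

*Too many audits.* The count $n_j$ is binomial with mean $k_j$, so $\Pr(n_j>2k_j)\le e^{-k_j/3}\le e^{-\Lambda}$.

*Missed violations.* Fix $i$ and $j$. Let $b_t$ indicate that $i\in B_j$ at play $t$, let $X_t$ be the audit coin that follows, and write $\pi=k_j/T$. Conditional on everything before that coin,
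$$\mathbb E\,2^{-b_tX_t}=1-\pi b_t/2\le e^{-\pi b_t/2}.$$
With $M=\sum_tb_t$ and $Z=\sum_tb_tX_t$, it follows that $\mathbb E[e^{\pi M/2}2^{-Z}]\le1$. By Markov's inequality, except with probability $e^{-\Lambda}$,
$$e^{\pi M/2}\le e^\Lambda2^Z.\tag{2}$$

The excluded events have total probability at most $(2ST+J+Jm)e^{-\Lambda}\le\delta$. Suppose that none occurs. The final weight of constraint $i$ is $2^Z$, and each audit multiplies the total weight by at most $1+\phi_j/8$. Therefore
$$2^Z\le m(1+\phi_j/8)^{2k_j}\le e^{\Lambda+k_j\phi_j/4}.$$
Combining this with (2) gives $k_jM/(2T)\le2\Lambda+k_j\phi_j/4\le k_j\phi_j/2$, so $M\le\phi_jT$.

It remains to count the checks. Let $Q_j=(m+K_j)\min\{m,K_j,k_j\}$. Since $k_j\le9\Lambda/\phi_j$, we have $Q_j\le9\Lambda\,\mathcal C(K_j,\phi_j)$. A light guard makes
$$k_jI_j+mn_j\le k_j[I_j-n_j]_++4mk_j\le\Big(\frac{[I_j-n_j]_+}{K_j}+4\Big)Q_j$$
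checks. A full guard has $n_j=0$ and $Q_j\ge mK_j$, so its $mI_j$ checks obey the same final bound. Summing over $j$ and using $S+4J\le5S$ gives (1). ∎

Both algorithms satisfy conditions 1 and 2 by construction. Two further observations apply to both.

First, call an iteration of the while loop for guard $j$ a *move* if it begins with $\|w-a_j\|>\theta_j$ or if its inspection fails. Let $N_j$ count these moves. Every other iteration changes the guard from pending to not pending. A guard becomes pending only through a failed inspection, an audit, or an initialization. If there are $E$ initializations, then
$$I_j\le2N_j+n_j+E.\tag{3}$$
This inequality and the bounds on $N_j$ below hold for every finite prefix of a run, so they also show that the loops terminate.

Second, inspections take place when $a_j=w$. If one fails, then $\langle\xi,w-w^*\rangle\ge g_i(w)-g_i(w^*)>\theta_j$ for all $w^*\in\mathcal F$. Hence
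$$\|\Pi(w-\theta_j\xi)-w^*\|^2\le\|w-w^*\|^2-\theta_j^2.\tag{4}$$

## B Analysis of SteadyTouch

A single potential bounds both the regret and the number of moves.

**Proof of Theorem 1.** Fix $w^*\in\mathcal F$ and define
$$\Phi=1+\|w-w^*\|^2+\frac1J\sum_{j=1}^J\|a_j-w^*\|^2 .$$
All points remain in $\mathcal W$, so $1\le\Phi\le3$. For $y=(Jw+a_j)/(J+1)$, expanding the squares gives
$$\|w-w^*\|^2+\frac1J\|a_j-w^*\|^2=\Big(1+\frac1J\Big)\|y-w^*\|^2+\frac{\|w-a_j\|^2}{J+1}.$$
Together with (4), this shows that an iteration of the while loop lowers $\Phi$ by at least its final value of $\Delta$. That value is less than $1$, so $\eta$ stays positive. Since $\Phi-\Delta\le(1-\Delta/3)\Phi$, the iteration does not increase $\Phi/\eta$.

A loss step increases $\Phi/\eta$ by at most $\eta-2\langle\nabla^{(t)},w^{(t)}-w^*\rangle$. Write $\eta_0=\sqrt{3/T}$, and note that $\eta\le\eta_0$. At any moment when exactly $\tau$ loss steps have been taken,
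$$\frac\Phi\eta+2\sum_{t=1}^\tau\langle\nabla^{(t)},w^{(t)}-w^*\rangle\le\frac3{\eta_0}+\eta_0T=2\sqrt{3T}.\tag{5}$$
Taking $\tau=T$ and using convexity gives $R\le\sqrt{3T}$.

Each inner product in (5) is at least $-1$, and $\Phi\ge1$. So at all times,
$$\eta_0/\eta\le\eta_0\big(2\sqrt{3T}+2T\big)\le10\sqrt T .$$
We also have $\eta_0/\eta\ge\exp(\frac13\sum\Delta)$, where the sum runs over the loop iterations so far. Thus $\sum\Delta\le3\ln(10\sqrt T)$. A move of guard $j$ has $\Delta\ge\theta_j^2/(J+1)\ge v_j^2/(8J)$, and therefore
$$\sum_jN_j/K_j\le24J\ln(10\sqrt T).$$
By (3) with $E=1$, condition 3 of Lemma 1 holds.

Finally, $\|w^{(t)}-a_j\|\le\theta_j$ at each play. Hence $g_i(w^{(t)})>v_j=2\theta_j$ implies $g_i(a_j)>\theta_j$, and Lemma 1 completes the proof. ∎

## C Analysis of FirmTouch

**Proof of Theorem 2.** An *epoch* is a maximal sequence of rounds with $2^r\le t<2^{r+1}$ for one integer $r$. There are $E\le1+\log_2T$ epochs. Within each, $\alpha$ and the thresholds never decrease.

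*Regret.* Fix $w^*\in\mathcal F$. Let $w$ and $\alpha_t$ be the values at play $t$, and let $w^+$ be the result of the following loss step. The function $x\mapsto\langle\nabla^{(t)},x-w^*\rangle-\frac\lambda2\|x-w^*\|^2$ is $2$-Lipschitz on $\mathcal W$, and $\|w^{(t)}-w\|\le\alpha_t$. Strong convexity and nonexpansiveness of $\Pi$ give
$$\begin{aligned}
f_t(w^{(t)})-f_t(w^*)&\le\langle\nabla^{(t)},w-w^*\rangle-\frac\lambda2\|w-w^*\|^2+2\alpha_t\\
&\le\frac{\lambda t}2\|w-w^*\|^2-\frac{\lambda(t+1)}2\|w^+-w^*\|^2+\frac1{2\lambda(t+1)}+2\alpha_t .
\end{aligned}$$
By (4), a failed inspection with threshold $\theta$ in round $t$ lowers $\frac{\lambda t}2\|w-w^*\|^2$ by at least $\lambda t\theta^2/2$. It raises $\alpha$ by $\lambda\theta^2/4$ for the rest of the epoch, which contains at most $t$ plays. Its contribution to $\sum_\tau2\alpha_\tau$ is thus at most $\lambda t\theta^2/2$, which the decrease cancels. Telescoping,
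$$R\le\frac\lambda2+\sum_{t=1}^T\frac1{2\lambda(t+1)}\le\frac{1+\ln(T+1)}{2\lambda}.$$

*Moves.* Let $y=1/T+\sigma\alpha$. Since $K_j\le T$, we have $v_j\ge1/T$, and so $y\le2\theta_j$ for every $j$. A failed inspection has threshold $\theta<1$, because $g_i\le1$. It changes $y$ to
$$y+\lambda\sigma\theta^2/4\ \ge\ y\,(1+\lambda\sigma\theta/8)\ \ge\ y\,e^{\lambda\sigma\theta/9},$$
and the new value is less than $3$. Each epoch starts with $y=1/T$, so the thresholds of its failed inspections sum to at most $9\ln(3T)/(\lambda\sigma)$. The loss steps have total length at most $\ln(T+1)/\lambda$. Both the sum of all failed thresholds and the length of the path of $w$ are therefore at most
$$P=10E\ln(3T)/(\lambda\sigma).$$

Since $\theta_j\ge v_j/2$, guard $j$ has at most $2P/v_j$ failed inspections. Each of its other moves requires $w$ to have travelled more than $v_j/2$ since $a_j$ was last set. Hence $N_j\le4P/v_j=40E\ln(3T)K_j$. By (3), $[I_j-n_j]_+/K_j\le81E\ln(3T)$, which verifies condition 3 of Lemma 1.

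*Tolerances.* Suppose that $g_i(a_j)\le\theta_j$ at a play, so that $g_i(w)\le2\theta_j=v_j+\sigma\alpha$. If $\alpha\ge1$, then the play is $w_0$, which is feasible. Otherwise, by convexity,
$$g_i(w^{(t)})\le(1-\alpha)(v_j+\sigma\alpha)-\alpha\sigma\le v_j .$$
Lemma 1 now gives the result. ∎

## D Proof of the Lower Bound

We first show that $H$ directions hidden among $n$ constraints cost $\Omega(nH)$ checks. Let $U$ be the number of rounds in which $\max_ig_i(w^{(t)})>v$.

**Lemma 2.** *Let $\lambda\in[0,1]$ and $K=\min\{1/v^2,1/(\lambda v)\}$. Take integers $1\le n\le m$ and $136\le H\le\min\{T,K/3000\}$. There is a distribution over instances with $\lambda$-strongly convex losses, in each of which at most $\min\{n,H\}$ constraints can be violated, under which every learner satisfies*
$$\Pr\big(R\le vT/16,\ \ U\le T/96,\ \ C\le nH/24\big)\le1/2 .$$

**Proof.** *The instances.* Let $D=\lceil72\ln(4mH^2)\rceil$. The domain consists of the points $w=(x_1,\dots,x_H,z)$ with
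$$x_h\in[-18v/\sqrt D,\ 18v/\sqrt D]^D,\qquad z\in[0,1/3].$$
Since $324v^2H\le1/9$, every such point has norm at most $\sqrt2/3<1/2$.

Draw directions $u_1,\dots,u_H$ uniformly from $\{\pm1/\sqrt D\}^D$. Draw labels $\iota_1,\dots,\iota_H$, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,n\}$. All draws are independent. Define
$$\ell_0(w)=v-\frac z3,\qquad\ell_h(w)=\frac{\langle u_h,x_h\rangle-z}3,\qquad g_i(w)=\max\Big\{\ell_0(w),\ \max_{h:\iota_h=i}\ell_h(w)\Big\}-2v .$$
A check returns the gradient of the maximizing piece of smallest index. Note that $\ell_h\le6v$ on $\mathcal W$, and that a constraint whose index is not a label is never violated. Every piece has slope $-1/3$ in $z$, and $g_i(0,\dots,0,1/3)\le-1/9$. These are the conditioning properties claimed in Section 4.

The first $HL$ rounds form $H$ phases of length $L=\lfloor T/H\rfloor\ge T/(2H)$. The loss in phase $h$ is $-\ell_h(w)+\frac\lambda2\|w\|^2$, and in any remaining rounds it is $\frac\lambda2\|w\|^2$. All gradients have norm at most $1$.

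The reference point $w^*$ has $z=0$, with $x_h=18vu_h$ if $\iota_h=0$ and $x_h=6vu_h$ otherwise. Then $\ell_h(w^*)$ equals $6v$ or $2v$, respectively, so $w^*$ is feasible.

*Future pieces stay hidden.* By fixing its coins, we may take the learner to be deterministic. We may also stop it from making more than $nH/24$ checks, which does not lower the probability in question.

Consider an *ideal* run, in which checks during phase $h$ ignore all pieces $\ell_{h'}$ with $h'>h$. In this run, $u_{h'}$ is independent of everything that happens before phase $h'$. For any point $w$ checked before that phase, Hoeffding's inequality gives
$$\Pr\big(\ell_{h'}(w)\ge\ell_0(w)\big)=\Pr\big(\langle u_{h'},x_{h'}\rangle\ge3v\big)\le e^{-D/72}.$$
Except with probability $mH^2e^{-D/72}\le1/4$, every ignored piece is therefore strictly below $\ell_0$ at the point checked. In that case the real and ideal runs coincide, by induction over the checks.

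*One phase.* In the ideal run, let $A_h$ be the fraction of rounds of phase $h$ with $\ell_h(w^{(t)})>3v$. Let $\chi_h$ be the fraction of the indices $1,\dots,n$ that are checked during that phase. Define
$$Y_h=\begin{cases}3(1-A_h)+3\chi_h&\text{if }\iota_h=0,\\3A_h-1&\text{otherwise.}\end{cases}$$
Condition on $u_1,\dots,u_h$ and $\iota_1,\dots,\iota_{h-1}$, and let $A$ and $\chi$ be the values of $A_h$ and $\chi_h$ when $\iota_h=0$. If $\iota_h$ is instead one of the $(1-\chi)n$ indices left unchecked in that case, then the phase unfolds identically. The conditional mean of $Y_h$ is thus at least
$$\tfrac12\big(3-3A+3\chi\big)+\tfrac12\big(3(1-\chi)A-1\big)=1+\tfrac32\chi(1-A)\ge1 .$$
Each $Y_h$ lies in $[-1,6]$ and is determined by the first $h$ directions and labels. By the Azuma–Hoeffding inequality,
$$\Pr\Big(\sum_hY_h\le H/2\Big)\le e^{-H/98}\le1/4 .$$

*Combining the phases.* With probability at least $1/2$, the two runs coincide and $\sum_hY_h>H/2$. Suppose that this happens.

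The linear part of the regret against $w^*$ in phase $h$ is at least $3vL(1-A_h)$ if $\iota_h=0$, and at least $-vL(1+3A_h)$ otherwise. The quadratic part, over all rounds, is at least $-162\lambda v^2HT\ge-vT/16$. If $\iota_h\neq0$, then $\ell_h(w)>3v$ implies $g_{\iota_h}(w)>v$, so $U\ge L\sum_{h:\iota_h\ne0}A_h$. Also, $C\ge n\sum_h\chi_h$. Adding these bounds,
$$\sum_hY_h\le\frac{R+vT/16}{vL}+\frac{6U}L+\frac{3C}n .$$
If the three inequalities in the lemma all held, then the right side would be at most $H/4+H/8+H/8=H/2$, a contradiction. ∎

We now choose $n$ and $H$ to suit the tolerance.

**Proof of Theorem 3.** Let $H_0=\lfloor K/3000\rfloor$ and $b=\lfloor1/(96\phi)\rfloor$, with $b=\infty$ if $\phi=0$. Both are at least $136$ when $c$ is small enough. Apply Lemma 2 with
$$(n,H)=(m,\ \min\{H_0,b\})\qquad\text{and with}\qquad(n,H)=(\min\{m,b\},\ H_0).$$
In each case at most $b$ constraints can be violated, so meeting the tolerance forces $U\le T/96$. Hence $C>nH/24$ in both cases. Averaging the two bounds gives
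$$C\ge\tfrac1{48}(m+H_0)\min\{m,H_0,b\},$$
which is at least $c\,\mathcal C(K,\phi)$ for small enough $c$. ∎

## E From Tolerances to $\ell^p$ Bounds

**Proof of Corollary 1.** Let $s=2$ in case (a) and $s=1$ in case (b). The parameter $K$ in Theorems 1–3 is then $\Theta(v^{-s})$. Note that $mK\le\mathcal C(K,0)\le2mK$. For $p=\infty$, the upper bound follows from the single tolerance $(\epsilon,0)$, and the lower bound from Theorem 3 with $(16\epsilon,0)$. Assume now that $p<\infty$.

*The worst scale.* For $r\ge\epsilon$, define $F(r)=\mathcal C(r^{-s},(\epsilon/r)^p)$ and
$$F_1(r)=m\min\{r^{-s},(r/\epsilon)^p\},\qquad F_2(r)=r^{-s}\min\{m,(r/\epsilon)^p\}.$$
From the definition of $\mathcal C$, we have $\max\{F_1,F_2\}\le F\le F_1+F_2$.

The function $F_1$ peaks at $r_1=\epsilon^{p/(p+s)}$, with value $m\epsilon^{-sp/(p+s)}$. The function $F_2$ peaks at $r_2=\epsilon$ if $p\le s$, and at $r_2=\epsilon m^{1/p}$ otherwise, with value $m^{[1-s/p]_+}\epsilon^{-s}$. The claimed rate $G$ is the sum of these two values. If $r_2>r_1$, then $F_2(r_2)\le mr_2^{-s}\le F_1(r_1)$. Consequently $F\le G$ everywhere, and $F(r)\ge G/2$ for some $r\in[\epsilon,r_1]$.

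*Upper bound.* Take $\delta=1/3$ and
$$v_j=2^{j-2}\epsilon,\qquad\phi_j=\frac1{2J}\Big(\frac\epsilon{2v_j}\Big)^p,$$
where $J=O(\ln(1/\epsilon))$ is the first index with $2v_J\ge1$. The assumptions on $T$ ensure that $K_j\le T$ and that the regret bound is at most $\epsilon T$. If all tolerances are met, then
$$V_p^p\le(\epsilon/2)^p+\sum_j(2v_j)^p\phi_j\le\epsilon^p .$$
Moreover, $\mathcal C(K_j,\phi_j)=O(J\,F(2v_j))=O(JG)$. Theorems 1 and 2 therefore give $C=\tilde O(G)$.

*Lower bound.* Choose $r\in[\epsilon,r_1]$ with $F(r)\ge G/2$, and set $v=r/c$. By Markov's inequality, $V_p\le\epsilon$ implies that the tolerance $(v,\phi)$ is met for $\phi=(c\epsilon/r)^p\le c$. We have $\epsilon T\le vT/16$ and $K\le T$. Since $r\le\epsilon^{1/3}$, we also have $K\ge1/c$ for small $\epsilon$. Theorem 3 gives $C=\Omega(F(r))=\Omega(G)$.

*The maximum of the constraints.* The upper bound follows from the case $p=\infty$. For the lower bound, set $v=96\epsilon$. The requirement $\frac1T\sum_t\max_i[g_i(w^{(t)})]_+\le\epsilon$ then implies $U\le T/96$. Lemma 2, with $\lambda=0$, $n=m$ and $H=\lfloor1/(3000v^2)\rfloor$, gives $C=\Omega(m/\epsilon^2)$. ∎
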